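\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}

\title{\bf Price of Strategyproofness in Budget Division:\\
Random Priority and the Worst-Off Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit budget is divided among any number of projects according to the approval
sets of $n$ agents. We ask how well a strategyproof rule can treat the worst-off
agent when some division gives every agent utility at least $1-\eps$. For
$1/n\le\eps\le1/2$, the best possible guarantee is $1-\eps^{\Theta(1/(\eps n))}$,
and Random Priority attains this bound for all $\eps$ at once. At the threshold
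$\eps=c\ln n/n$, with $c>0$ fixed, both the best guarantee and that of Random
Priority converge to $1-e^{-1/c}$. Consequently, the best approximation ratio of a
strategyproof rule for the maximum dissatisfaction is $(1+o(1))\,n/(e\ln n)$, and
Random Priority is optimal including the leading constant. The impossibility
results assume neither fairness, efficiency nor symmetry of the rule.
\end{abstract}

\section{Introduction}

Consider a community that has to divide a fixed budget among public projects.
Each member, or agent, reports the projects she approves, and her utility is the
share of the budget that goes to them. The same model describes a lottery over
alternatives, or the sharing of time among them \cite{BMS,ABM}. A decision-maker
who wants to leave nobody behind will judge a division by its \emph{egalitarian
social welfare}, the smallest utility of an agent. The division that maximizes it
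is easy to compute, but agents can gain by misreporting to the rule that selects it.

Tang, Wang and Zhang \cite{TWZ} measured the egalitarian welfare of several
standard rules. Random Priority (RP), which lets the agents narrow down the set of
projects in a random order, always obtains a $2/n$ fraction of the optimum. They
also showed that no rule that is fair to groups has a better ratio. Since RP is
strategyproof, two questions follow.

The first is whether another strategyproof rule can do better, possibly by giving
up group fairness. The second is what happens in the instances that the ratio
$2/n$ does not describe. This ratio comes from a community in open conflict, where
the optimal welfare is $1/2$. If some division gives every agent $99\%$ of the
budget, then there is almost no conflict to resolve, and one may hope that a
strategyproof rule can give every agent a substantial share. We answer both
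questions by comparing RP with all strategyproof rules at each level of the
optimal welfare.

\smallskip\noindent\textbf{Welfare guarantees.}
The \emph{welfare guarantee} $w_f(n,\eps)$ of a rule $f$ is its worst egalitarian
welfare over the $n$-agent instances, with any number of projects, whose optimal
welfare is at least $1-\eps$. Let $w^*(n,\eps)$ be the supremum of this quantity
over all strategyproof rules. The gap between $1-\eps$ and $w^*(n,\eps)$ is the
\emph{price of strategyproofness} at level $\eps$. It turns out to be governed by
the parameter
$$\Lambda=\frac{\ln(1/\eps)}{\eps n}.$$

\smallskip\noindent\textbf{Dissatisfaction.}
The \emph{dissatisfaction} of an agent is the share spent on projects she does not
approve. Minimizing the maximum dissatisfaction is the same problem as maximizing
the egalitarian welfare, but its approximation ratio is sensitive to instances
close to consensus. We call this ratio the \emph{dissatisfaction ratio} of a rule.

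\subsection{Our results}

We prove that for all $n\ge2$ and $1/n\le\eps\le1/2$,
$$e^{-170\Lambda}\le 1-w^*(n,\eps)\le 1-w_{\RP}(n,\eps)\le e^{-\Lambda/32}$$
(Theorem \ref{thm:uniform}). In particular, both guarantees are
$\Theta(\min\{1,\Lambda\})$. Thus the hope expressed above fails: for any fixed
$\eps>0$, a strategyproof rule can promise only $O(1/n)$. A constant guarantee is
possible exactly when $\eps=O(\ln n/n)$. Outside the range $[1/n,1/2]$, RP is
exactly optimal, and its ratio $2/n$ is the best of any strategyproof rule; these
last facts are simple.

Table \ref{tab:1} lists the sharper bounds of Theorem \ref{thm:sharp}. The central
one is the limit $1-e^{-1/c}$ at the threshold $\eps=c\ln n/n$. Above the threshold,
as $\eps\to0$, we determine the leading constant only up to a factor $e$.

\begin{table}[htbp]
\centering
\caption{Welfare guarantees when the optimum is at least $1-\eps$. The constant $c$
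is fixed, and $n\to\infty$ in the four middle rows.}\label{tab:1}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
Range of $\eps$ & Lower bound (RP) & Upper bound (strategyproof rules)\\
\hline
$\eps<1/n$ & $1$ & $1$\\
$\eps=c/n$, non-integer $c>1$ & $1-O(n^{-1/\lfloor c\rfloor})$ & $1-\Omega(n^{-1/\lfloor c\rfloor})$\\
$1/n\ll\eps\ll\ln n/n$ & $1-e^{-(1+o(1))\Lambda}$ & $1-e^{-(1+o(1))\Lambda}$\\
$\eps=c\ln n/n$, $c>0$ & $1-e^{-1/c}-o(1)$ & $1-e^{-1/c}+o(1)$\\
$\ln n/n\ll\eps\ll1$ & $(1-o(1))\Lambda$ & $(e+o(1))\Lambda$\\
$\eps\ge1/2$ & $1/n$ & $1/n$\\
\hline
\end{tabular}
\end{table}

From the limit at the threshold we derive that the best dissatisfaction ratio of a
strategyproof rule is
$$(1+o(1))\,\frac{n}{e\ln n},$$
and that RP attains it (Theorem \ref{thm:ratio}). Finally, the conclusion in favor
of RP does not depend on using the optimal welfare as the benchmark. Take any
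benchmark that does not decrease when projects are added, or when each approval set
is replaced by a superset of one of the original approval sets. If some
strategyproof rule always meets it, then RP meets it up to a factor $O(\ln n)$
(Corollary \ref{cor:bench}).

The main work is in the impossibility results of Section \ref{sec:sp}. We choose
the sizes of groups of agents at random, so that a rule cannot tell which group a
misreporting agent came from. To deter the misreport, it must then keep spending on
the projects that \emph{each} group dislikes. This hurts an agent who makes the same
report sincerely. The matching analysis of RP, in Section \ref{sec:rp}, is a second
moment argument.

\subsection{Related work}

Bogomolnaia, Moulin and Stong \cite{BMS} introduced the model and studied RP in it.
The Conditional Utilitarian rule (CUT), another strategyproof rule, is due to Duddy
\cite{Duddy}. Aziz, Bogomolnaia and Moulin \cite{ABM} compare the Pareto
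inefficiency of the two rules, and show that the egalitarian rule satisfies only a
weak form of strategyproofness. Brandl \emph{et al.} \cite{BBPS} prove that no
strategyproof and Pareto efficient rule gives every agent positive utility. Aziz,
Lederer and Vollen \cite{ALV} relax strategyproofness instead: an agent can at most
double her utility by manipulating the Nash product rule (NASH), while her gain under
the egalitarian rule can be linear in the number of projects.

The price of fairness in this model was studied by Michorzewski, Peters and Skowron
\cite{MPS} for utilitarian welfare, and by Tang \emph{et al.} \cite{TWZ} for
egalitarian welfare. The latter is the closest work to ours. Its bounds concern
particular rules and fairness axioms, and are worst-case ratios over all levels of the
optimum. We are not aware of earlier bounds on the egalitarian welfare of arbitrary
strategyproof rules in this model.

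Our question belongs to approximate mechanism design without money \cite{PT}. In the
assignment of private goods with unit-sum utilities, RP is asymptotically optimal
among truthful mechanisms for utilitarian welfare \cite{FFZ}. Aziz \emph{et al.}
\cite{ACFMM} conjectured the analogous statement for egalitarian welfare. That
problem is different from ours, and we do not address it.

Several of our tools are standard. The reduction to symmetric rules appears in
\cite{FFZ,ACFMM}. Averaging constraints over a random instance is a common way to
prove impossibility results for auctions \cite{GHKSW} and cost sharing \cite{IMM}.
Masking one individual by geometric noise on a count is familiar from differential
privacy \cite{GRS}.

\section{Preliminaries}\label{sec:pre}

Let $N=\{1,\dots,n\}$ with $n\ge2$. An instance $I=(N,P,A)$ specifies a finite set
$P$ of projects and a nonempty approval set $A_i\subseteq P$ for each $i\in N$. Agent
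$i$ \emph{disapproves} the projects in $P\setminus A_i$. We write $\mathcal I_n$ for
the set of these instances. For a distribution $\mathbf x$ over $P$ and
$Q\subseteq P$, let $\mathbf x(Q)=\sum_{p\in Q}x_p$. The utility of agent $i$ is
$\mathbf x(A_i)$, and
$$sw(I,\mathbf x)=\min_{i\in N}\mathbf x(A_i),\qquad
sw^*(I)=\max_{\mathbf x}sw(I,\mathbf x).$$

A \emph{rule} $f$ assigns a distribution $f_I$ to every instance $I$. It is
\emph{strategyproof} if $f_I(A_i)\ge f_{I'}(A_i)$ whenever $I'$ differs from $I$ only
in the approval set of agent $i$. In the lottery interpretation, this is truthfulness
in expectation. We use three measures of performance.
\begin{itemize}
\item The \emph{welfare guarantee} is
$w_f(n,\eps)=\inf\{sw(I,f_I): I\in\mathcal I_n,\ sw^*(I)\ge1-\eps\}$, and $w^*(n,\eps)$
is its supremum over strategyproof rules $f$.
\item The \emph{efficiency guarantee} \cite{TWZ} is
$\inf_{I\in\mathcal I_n}sw(I,f_I)/sw^*(I)$.
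\item The \emph{dissatisfaction ratio} is
$\rho_n(f)=\sup_{I\in\mathcal I_n}\frac{1-sw(I,f_I)}{1-sw^*(I)}$, where $0/0=1$ and
$a/0=\infty$ for $a>0$.
\end{itemize}

Given an ordering of $N$, the \emph{priority rule} starts with the set $P$. Each agent
in turn replaces the current set by its intersection with her approval set, unless this
intersection is empty. The budget is divided equally over the final set. RP is the
average of the $n!$ priority rules.

Let $\kappa(I)$ be the largest $k\le n$ such that every $k$ agents approve a common
project. We begin with three elementary and essentially known facts.

\begin{proposition}\label{prop:rp}
RP is strategyproof, and $sw(I,\RP_I)\ge\kappa(I)/n\ge1/n$. If $sw^*(I)>1-1/n$, then
$sw(I,\RP_I)=1$.
\end{proposition}
\begin{proof}
Fix an ordering. If the current set at the turn of agent $i$ meets $A_i$, the truth
gives her utility $1$; otherwise every report gives her $0$. Hence RP is
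strategyproof. Agent $i$ gets utility $1$ whenever she and all her predecessors approve
a common project, in particular when she is among the first $\kappa(I)$ agents. If
$sw^*(I)>1-1/n$, the dissatisfactions at an optimum sum to less than $1$. So some
project is approved by everyone, and $\kappa(I)=n$.
\end{proof}

A rule is \emph{symmetric} if renaming the agents does not change its output and
renaming the projects permutes its output accordingly.

\begin{proposition}\label{prop:sym}
For every strategyproof rule $f$ there is a symmetric strategyproof rule $\bar f$ such
that $\inf_{I\in\mathcal C}sw(I,\bar f_I)\ge\inf_{I\in\mathcal C}sw(I,f_I)$ for every
class $\mathcal C$ of instances closed under renaming.
\end{proposition}
\begin{proof}
Rename the agents and the projects uniformly at random, apply $f$, undo the renaming,
and take the expectation. Both the incentive constraints and the lower bounds on
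individual utilities are linear, so they are preserved.
\end{proof}

\begin{proposition}\label{prop:group}
Let $f$ be strategyproof. Suppose that all agents in $S\subseteq N$ have the same
approval set $C$ in $I$, and that $I'$ differs from $I$ only in their reports, which
need not be equal in $I'$. Then $f_I(C)\ge f_{I'}(C)$ and
$f_I(P\setminus C)\le f_{I'}(P\setminus C)$.
\end{proposition}
\begin{proof}
Change the reports one at a time. Each step is a deviation from the report $C$, so it
does not increase the budget of $C$.
\end{proof}

\section{Guarantees for strategyproofness}\label{sec:sp}

This section bounds the welfare of an arbitrary strategyproof rule. By Proposition
\ref{prop:sym}, in each proof we may and do assume that the rule $f$ is symmetric. We
start with the easy case.

\begin{theorem}\label{thm:half}
We have $w^*(n,1/2)\le1/n$. Hence the efficiency guarantee of a strategyproof rule is
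at most $2/n$.
\end{theorem}
\begin{proof}
Take $n$ projects. If each agent $i$ approves only $p_i$, then $p_n$ receives $1/n$ by
symmetry. Let $I$ be the instance in which agent $n$ approves only $p_n$ and all other
agents approve $P\setminus\{p_n\}$. Proposition \ref{prop:group} gives
$f_I(\{p_n\})\le1/n$, while $sw^*(I)=1/2$.
\end{proof}

\subsection{Above the threshold}

An instance $I'=(N,P',A')$ is a \emph{relaxation} of $I=(N,P,A)$ if, after renaming
projects, $P\subseteq P'$ and every approval set of $I'$ contains some approval set of
$I$. Clearly $sw^*(I')\ge sw^*(I)$ and $\kappa(I')\ge\kappa(I)$.

\begin{theorem}\label{thm:relax}
Let $I\in\mathcal I_n$ and $k=\kappa(I)$. For every strategyproof rule $f$ and every
integer $L>\ln k$,
$$\inf\{sw(I',f_{I'}): I'\text{ is a relaxation of }I\}
\le\frac{e}{1-ke^{-L}}\cdot\frac{kL}{n}.$$
In particular, the infimum is at most $5k(2+\ln k)/n$.
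\end{theorem}
\begin{proof}
The second claim is the case $L=\lceil\ln k\rceil+1$. The first is trivial if
$kL\ge n$. So let $b=\lfloor(n-1)/(kL)\rfloor\ge1$, and note that $b+1\ge n/(kL)$.

As $k<n$, some $k+1$ agents have no common project. Let $B$ be the approval set of one
of them. Partition $B$ into sets $X_1,\dots,X_k$ such that the $l$-th of the other $k$
agents disapproves all of $X_l$. Add $b$ disjoint copies $B^1,\dots,B^b$ of $B$ as new
projects, and let $Y_l$ be the union of the $b$ copies of $X_l$. Also add a set $Z$ of
further new projects, with $|Z|\ge b|B|$.

An agent has \emph{type $l$} if she disapproves exactly $X_l\cup Y_l$, and
\emph{type $*$} if she disapproves exactly $B$. For $z\in\{0,\dots,L\}^k$, define $I(z)$
as follows: agent $n$ approves exactly $B$, there are $bz_l$ agents of type $l$ for each
$l$, and all other agents approve everything. This is possible since $1+bkL\le n$, and
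$I(z)$ is a relaxation of $I$. For $z\ne(L,\dots,L)$, obtain $I^*(z)$ from $I(z)$ by
giving type $*$ to $b$ of the agents who approve everything.

We first show that
\begin{equation}\label{eq:star}
f_{I^*(z)}(B)\le\frac1{b+1}.
\end{equation}
Let the agents of type $*$ report $B^1,\dots,B^b$, respectively. Exchanging $B$ with
$B^j$, and exchanging the two agents who report these sets, leaves the resulting instance
unchanged. Indeed, it preserves each set $X_l\cup Y_l$. So the disjoint sets
$B,B^1,\dots,B^b$ receive equal budgets, and (\ref{eq:star}) follows from Proposition
\ref{prop:group}.

Next, let $\mathbf e_l$ be the $l$-th unit vector. We show that if $z_l\ge1$, then
\begin{equation}\label{eq:step}
f_{I(z)}(X_l)\le f_{I^*(z-\mathbf e_l)}(X_l)+\frac{|Y_l|}{|Z|}.
\end{equation}
Choose $Y'\subseteq Z$ with $|Y'|=|Y_l|$. In $I(z)$, let $b$ agents of type $l$ report
type $*$, and let the other agents of type $l$ disapprove exactly $X_l\cup Y'$. Up to the
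names of the agents, the result is $I^*(z-\mathbf e_l)$ with $Y_l$ and $Y'$ exchanged.
Proposition \ref{prop:group} therefore gives
$$f_{I(z)}(X_l\cup Y_l)\le f_{I^*(z-\mathbf e_l)}(X_l\cup Y').$$
All projects of $Z$ have the same supporters in $I^*(z-\mathbf e_l)$, so $Y'$ receives at
most $|Y_l|/|Z|$ there. This proves (\ref{eq:step}).

Finally, draw $z_1,\dots,z_k$ independently, with $\Prob\{z_l=t\}$ proportional to $e^t$
for $0\le t\le L$, and let $\pi(z)$ be the probability of $z$. Then
$\pi(z)=e\,\pi(z-\mathbf e_l)$ whenever $z_l\ge1$. Moreover, all coordinates are positive
with probability at least $1-ke^{-L}$. Let $\gamma$ be the infimum in the theorem. The
utility of agent $n$ in $I(z)$ is $\sum_l f_{I(z)}(X_l)\ge\gamma$. Using (\ref{eq:step})
and then (\ref{eq:star}), we get
\begin{align*}
(1-ke^{-L})\gamma
&\le\sum_{l=1}^k\ \sum_{z:\,z_l\ge1}\pi(z)f_{I(z)}(X_l)\\
&\le e\sum_{z\ne(L,\dots,L)}\pi(z)f_{I^*(z)}(B)+\frac{b|B|}{|Z|}
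\ \le\ \frac{e}{b+1}+\frac{b|B|}{|Z|}.
\end{align*}
Letting $|Z|\to\infty$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:dense}
For $1/n\le\eps\le1/2$, we have $1-w^*(n,\eps)\ge1/\lceil1/\eps\rceil$ and
$w^*(n,\eps)\le20\Lambda$. If also $\eps\to0$, then $w^*(n,\eps)\le(e+o(1))\Lambda$.
\end{corollary}
\begin{proof}
Let $k=\lceil1/\eps\rceil-1$, so that $1\le k<1/\eps$ and $k+1\le n$. Take $k+1$ projects.
Let $k+1$ agents each disapprove a different one, and let the other agents approve
everything. This instance has $\kappa=k$ and optimal welfare $1-1/(k+1)\ge1-\eps$, which
gives the first claim. Its relaxations have optimal welfare at least $1-\eps$ as well. The
second claim follows from Theorem \ref{thm:relax}, since $2+\ln k\le4\ln(1/\eps)$. For the
third, take $L=\lceil\ln k+\ln\ln k\rceil$.
\end{proof}

\subsection{At and below the threshold}

When $\Lambda$ is large, Theorem \ref{thm:relax} says nothing, and we need lower bounds on
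the dissatisfaction. They all come from the following construction.

The projects are partitioned into a set $B$ of size $k\ge1/\eps$ and sets $Q_1,\dots,Q_K$,
where $K\ge1$. For each $p\in B$ there is a \emph{base group} of $g$ agents who disapprove
only $p$. Each $Q_l$ belongs to a \emph{module}, which also has a set $N_l$ of agents, a set
$D_j\subseteq Q_l$ for each $j\in N_l$, and an integer \emph{floor} $t_l$ with
$0\le t_l<|N_l|$. The base groups and the sets $N_l$ are pairwise disjoint subsets of
$N\setminus\{n\}$. A module is \emph{$\delta$-balanced} if, for every $T\subseteq N_l$ with
$|T|>t_l$, each project of $Q_l$ lies in $D_j$ for at least $(1-\delta)|T|$ agents $j\in T$.

For $S=(S_1,\dots,S_K)$ with $S_l\subseteq N_l$, we define two instances.
\begin{itemize}
\item In $I(S)$, the base groups report as above, each $j\in S_1\cup\dots\cup S_K$
disapproves exactly $D_j$, and all other agents approve everything.
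\item $J(S)$ is the same as $I(S)$, except that agent $n$ approves exactly $B$.
\end{itemize}
Fix $q\in(0,1)$ and draw the sets $S_l$ independently. The size $|S_l|$ equals $t$ with
probability proportional to $q^{|N_l|-t}$, for $t_l\le t\le|N_l|$. Given its size, $S_l$ is a
uniformly random subset of $N_l$. Module $l$ is \emph{full} if $S_l=N_l$, and \emph{at its
floor} if $|S_l|=t_l$. We have
\begin{equation}\label{eq:probs}
\Prob\{\text{module $l$ is full}\}\ge1-q,\qquad
\Prob\{\text{module $l$ is at its floor}\}\le q^{|N_l|-t_l}.
\end{equation}
Let $G$ be the event that no module is at its floor.

\begin{lemma}\label{lem:hide}
If $0\le\delta<1$ and all modules are $\delta$-balanced, then every symmetric strategyproof
rule $f$ satisfies
$$1-w_f(n,\eps)\ge q(1-\delta)\,\E\big[\mathbf 1_G\cdot(1-f_{I(S)}(B))\big].$$
\end{lemma}
\begin{proof}
The uniform distribution on $B$ shows that $sw^*(J(S))\ge1-1/k\ge1-\eps$. Considering the
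dissatisfaction of agent $n$, we obtain
\begin{equation}\label{eq:lossn}
1-w_f(n,\eps)\ge\sum_{l=1}^K\E\big[f_{J(S)}(Q_l)\big].
\end{equation}

Fix $l$ and suppose that $|S_l|>t_l$. For $j\in S_l$, let $S-j$ be the result of deleting
$j$ from $S_l$. If agent $j$ reports $B$ in $I(S)$, the instance becomes $J(S-j)$ with the
names $j$ and $n$ exchanged. By strategyproofness and symmetry,
$$f_{I(S)}(D_j)\le f_{J(S-j)}(D_j)\le f_{J(S-j)}(Q_l).$$
Averaging over $j\in S_l$ and using that the module is balanced gives
$$(1-\delta)f_{I(S)}(Q_l)\le\frac1{|S_l|}\sum_{j\in S_l}f_{J(S-j)}(Q_l).$$
Deleting a uniformly random element from a uniformly random $t$-subset leaves a uniformly
random $(t-1)$-subset. Hence, for $t>t_l$,
$$(1-\delta)\,\E\big[f_{I(S)}(Q_l)\,\big|\,|S_l|=t\big]
\le\E\big[f_{J(S)}(Q_l)\,\big|\,|S_l|=t-1\big].$$
Multiply by $q\Prob\{|S_l|=t\}=\Prob\{|S_l|=t-1\}$ and sum over $t>t_l$. Since $G$ implies
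$|S_l|>t_l$, this yields
$$q(1-\delta)\,\E\big[\mathbf 1_G\cdot f_{I(S)}(Q_l)\big]\le\E\big[f_{J(S)}(Q_l)\big].$$
Summing over $l$ and applying (\ref{eq:lossn}) proves the lemma.
\end{proof}

To use the lemma, we must prevent the rule from spending too much on $B$ in $I(S)$. The
simplest way is to make the modules look like the base groups.

\begin{corollary}\label{cor:sparse}
Let $k,K,g$ be positive integers with $k\ge1/\eps$, $K\le k$ and $(k+K)g\le n-1$. Then
$$1-w^*(n,\eps)\ge\frac{K}{48k}\,k^{-1/g}.$$
\end{corollary}
\begin{proof}
Let each of the $K$ modules have one project, $g$ agents who disapprove it, and floor $0$.
These modules are $0$-balanced. Take $q=K^{-1/g}/4$. By (\ref{eq:probs}), the event $G$ fails
with probability at most $Kq^g\le1/4$. By Markov's inequality, fewer than $K/2$ modules are
full with probability at most $2q\le1/2$. In $I(S)$, symmetry gives the project of a full
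module the same budget as each project of $B$. So with probability at least $1/4$, the event
$G$ holds and
$$1-f_{I(S)}(B)\ge\frac{K/2}{k+K/2}\ge\frac{K}{3k}.$$
Now apply Lemma \ref{lem:hide} with $q\ge k^{-1/g}/4$.
\end{proof}

This corollary loses a constant factor, because $B$ may keep most of the budget unless the
modules take up many of the agents. The next theorem removes the loss. Its modules use only a
small fraction of the agents, and yet strategyproofness forces almost the whole budget onto
them.

\begin{theorem}\label{thm:critical}
If $n\to\infty$ and $\eps=\eps(n)$ satisfies $\Lambda\to\lambda\in(0,\infty)$, then
$\liminf\,(1-w^*(n,\eps))\ge e^{-\lambda}$.
\end{theorem}
\begin{proof}
The assumption implies $\eps\to0$ and $\eps n\to\infty$. Fix $q\in(0,e^{-\lambda})$, and fix
$\theta\in(0,1/2)$ so small that $(1-2\theta)\ln(1/q)>\lambda$. Then fix positive integers $h$
and $s$ with $q^h\le\theta$ and $hq^s\le\theta$. Let
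$$k=\lceil1/\eps\rceil,\qquad M=\lceil\theta k\rceil,\qquad
r=\lfloor(1-2\theta)\eps n/s\rfloor,\qquad g=rs.$$
Note that $M\to\infty$ and $r\to\infty$. We use modules of two kinds.
\begin{itemize}
\item There are $h$ \emph{small} modules. Each has $r$ projects, $s$ agents who disapprove all
of them, and floor $0$.
\item There are $M$ \emph{large} modules. Each has $r+1$ projects and $(r+1)s$ agents, with $s$
agents assigned to each project. An agent disapproves all projects of the module except her
own. The floor is $\lceil s/\theta\rceil$.
\end{itemize}
A project of a large module is approved by only $s$ agents of that module, so all modules are
$\theta$-balanced. The number of agents required is
$$1+krs+hs+M(r+1)s=\big((1+\theta)(1-2\theta)+o(1)\big)n,$$
which is at most $n$ for large $n$.

We claim that if at least one small module and at least $F$ large modules are full, then
\begin{equation}\label{eq:merge}
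f_{I(S)}(\{p\})\le\frac1{(F+1)(r+1)}\qquad\text{for every }p\in B.
\end{equation}
Let $Q$ be the set of projects of a full small module. Its $s$ agents approve exactly one
project of $Q\cup\{p\}$, namely $p$. Split the base group of $p$ into $r$ parts of size $s$,
one for each $p'\in Q$. Let the part assigned to $p'$ report that it disapproves exactly
$(Q\cup\{p\})\setminus\{p'\}$. All agents outside this base group and this small module approve
all of $Q\cup\{p\}$. So the misreport turns $Q\cup\{p\}$ into one more copy of a full large
module. The new instance has at least $F+1$ such copies, and by symmetry all their projects
receive the same budget. Proposition \ref{prop:group}, applied to the base group of $p$, now
gives (\ref{eq:merge}).

It remains to estimate probabilities using (\ref{eq:probs}). No small module is full with
probability at most $q^h\le\theta$, and some small module is at its floor with probability at
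most $hq^s\le\theta$. Some large module is at its floor with probability at most
$Mq^{(r+1)s-\lceil s/\theta\rceil}$. The logarithm of this bound is at most
$$\ln(1/\eps)-(1-2\theta)\eps n\ln(1/q)+O(1)
=\eps n\big(\Lambda-(1-2\theta)\ln(1/q)\big)+O(1),$$
which tends to $-\infty$. By Chebyshev's inequality, at least $(1-q)M/2$ large modules are full
with probability $1-o(1)$. Therefore, with probability at least $1-2\theta-o(1)$, the event $G$
holds and (\ref{eq:merge}) gives
$$f_{I(S)}(B)\le\frac{2k}{(1-q)M(r+1)}\le\frac{2}{(1-q)\theta(r+1)}=o(1).$$
None of these error terms depends on $f$. By Lemma \ref{lem:hide},
$$\liminf\,(1-w^*(n,\eps))\ge q(1-\theta)(1-2\theta).$$
Let $\theta\to0$ and then $q\to e^{-\lambda}$.
\end{proof}

\section{Guarantees for Random Priority}\label{sec:rp}

We now show that RP matches the bounds of Section \ref{sec:sp}. The two extreme ranges are
already settled. By Proposition \ref{prop:rp} and Theorem \ref{thm:half}, we have
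$w_{\RP}=w^*=1$ for $\eps<1/n$, and $w_{\RP}=w^*=1/n$ for $\eps\ge1/2$. Also, the efficiency
guarantee of RP is $2/n$ \cite{TWZ}, so it is the best among strategyproof rules.

For a project $p$, let $V_p$ be the set of agents who disapprove it.

\begin{lemma}\label{lem:second}
Let $0<\eps\le1/2$, $s>0$ and $y=\eps ns/(1-\eps)$. Then
\begin{equation}\label{eq:rp1}
w_{\RP}(n,\eps)\ge(1-e^{-s})(1-2\eps ye^y).
\end{equation}
In particular, for every $\theta\in(0,1)$,
\begin{equation}\label{eq:rp2}
w_{\RP}(n,\eps)\ge\big(1-e^{-(1-\theta)(1-\eps)\Lambda}\big)\big(1-2\eps^\theta\ln(1/\eps)\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix an instance with optimal welfare at least $1-\eps$, and an agent $i$. Let $\mu$ be an
optimal distribution conditioned on $A_i$. Every agent $j$ satisfies
$\mu(P\setminus A_j)\le\delta$, where $\delta=\eps/(1-\eps)\le2\eps$. Consequently
$\sum_p\mu_p\,s|V_p|\le s\delta n=y$.

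Generate the random ordering by giving the agents independent exponential arrival times with
mean $1$. Let $R$ be the set of agents other than $i$ who arrive by time $s$, and let
$$X=\sum_{p\in A_i}\mu_p\,\mathbf 1\{V_p\cap R=\emptyset\}.$$
If $i$ arrives by time $s$ and $X>0$, then she and her predecessors approve a common project,
so her utility is $1$. The two events are independent, and the first has probability
$1-e^{-s}$. It suffices to show that $\Prob\{X=0\}\le\delta ye^y$.

For $p\in A_i$ we have $i\notin V_p$, so Jensen's inequality gives
$\E X=\sum_p\mu_pe^{-s|V_p|}\ge e^{-y}$. The covariance of the indicators of $p$ and $p'$ is
$$e^{-s|V_p\cup V_{p'}|}\big(1-e^{-s|V_p\cap V_{p'}|}\big)\le e^{-s|V_p|}\,s\,|V_p\cap V_{p'}|.$$
Moreover, $\sum_{p'}\mu_{p'}|V_p\cap V_{p'}|=\sum_{j\in V_p}\mu(P\setminus A_j)\le\delta|V_p|$.
Thus
$$\mathbf{Var}\,X\le\delta\sum_p\mu_p\,s|V_p|\,e^{-s|V_p|}
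\le\delta\Big(\sum_p\mu_p\,s|V_p|\Big)\Big(\sum_p\mu_pe^{-s|V_p|}\Big)\le\delta y\,\E X.$$
The middle step holds because an increasing and a decreasing function of $|V_p|$ have
nonpositive covariance under $\mu$. Hence
$\Prob\{X=0\}\le\mathbf{Var}\,X/(\E X)^2\le\delta ye^y$, which proves (\ref{eq:rp1}). For
(\ref{eq:rp2}), take $s=(1-\theta)(1-\eps)\Lambda$, so that $y=(1-\theta)\ln(1/\eps)$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For all $n\ge2$ and $1/n\le\eps\le1/2$,
$$e^{-170\Lambda}\le1-w^*(n,\eps)\le1-w_{\RP}(n,\eps)\le e^{-\Lambda/32}.$$
\end{theorem}
\begin{proof}
The middle inequality holds because RP is strategyproof. For the last one, apply (\ref{eq:rp1})
with $s=\Lambda/8$. Then $y\le\frac14\ln(1/\eps)$, and so
$2\eps ye^y\le\eps e^{2y}\le\sqrt\eps$. Put $a=e^{-\Lambda/32}$. Since $\eps n\ge1$, we have
$a^3\ge\eps^{3/32}\ge\eps^{1/4}$. Therefore
$$w_{\RP}(n,\eps)\ge(1-a^4)(1-\sqrt\eps)\ge(1-a)(1+3\eps^{1/4})(1-\sqrt\eps)\ge1-a,$$
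where the final step uses $3(1-\sqrt\eps)\ge\eps^{1/4}$ for $\eps\le1/2$.

We turn to the first inequality. If $\Lambda\le1/40$, Corollary \ref{cor:dense} gives
$1-w^*\ge1-20\Lambda\ge e^{-40\Lambda}$. So assume $\Lambda>1/40$, and let
$k=\lceil1/\eps\rceil\le3/(2\eps)\le\eps^{-2}$. If $n\le2k$, then $\eps n\le3$, and Corollary
\ref{cor:dense} gives $1-w^*\ge1/k\ge\eps^2\ge e^{-6\Lambda}$. Otherwise, apply Corollary
\ref{cor:sparse} with $K=k$ and $g=\lfloor(n-1)/(2k)\rfloor\ge1$. Here
$g\ge(g+1)/2\ge n/(4k)\ge\eps n/6$, so
$$1-w^*\ge\tfrac1{48}k^{-1/g}\ge\tfrac1{48}e^{-12\Lambda}\ge e^{-170\Lambda},$$
because $\ln48<155/40<155\Lambda$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ and $\eps=\eps(n)$. Each of the following statements holds both for
$w=w^*(n,\eps)$ and for $w=w_{\RP}(n,\eps)$.
\begin{itemize}
\item[(i)] If $\eps=c/n$ for a fixed non-integer $c>1$, then $1-w=\Theta(n^{-1/\lfloor c\rfloor})$.
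\item[(ii)] If $\eps n\to\infty$ and $\Lambda\to\infty$, then $1-w=e^{-(1+o(1))\Lambda}$.
\item[(iii)] If $\Lambda\to\lambda\in(0,\infty)$, then $w\to1-e^{-\lambda}$. In particular,
$w\to1-e^{-1/c}$ when $\eps=c\ln n/n$ for a fixed $c>0$.
\item[(iv)] If $\eps\to0$ and $\Lambda\to0$, then $(1-o(1))\Lambda\le w\le(e+o(1))\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
In every case $\eps\to0$. As $w_{\RP}\le w^*$, we need an upper bound on $w^*$ and a lower
bound on $w_{\RP}$.

(i) Let $g=\lfloor c\rfloor$, and fix $\theta\in(0,1)$ with $(1+\theta)g<c$. For large $n$,
Corollary \ref{cor:sparse} applies with $k=\lceil n/c\rceil$ and $K=\lceil\theta k\rceil$. It
gives $1-w^*=\Omega(n^{-1/g})$.

For RP, fix an instance with optimal welfare at least $1-\eps$, an optimal distribution
$\mathbf x$, and an agent $i$. We may assume that every $V_p$ is nonempty, since otherwise RP
has welfare $1$. Let $Q=\{p\in A_i:|V_p|\le g\}$. From $\sum_px_p|V_p|\le c$ we get
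$\mathbf x(Q)\ge1-c/(g+1)-\eps=\Omega(1)$. Choose a maximal family of pairwise disjoint sets
among the $V_p$ with $p\in Q$, and let $r$ be its size. Its union has at most $rg$ agents, and
every project of $Q$ is disapproved by one of them. Thus $\mathbf x(Q)\le rg\eps$, and
$r=\Omega(n)$.

Agent $i$ gets utility $1$ if she precedes all agents in one of these $r$ sets. Use independent
uniform arrival times in $[0,1]$, and condition on her time being $1-t$. The $r$ events are then
independent, and each has probability at least $t^g$. So her dissatisfaction is at most
$$\int_0^1(1-t^g)^r\,dt\le\int_0^\infty e^{-rt^g}\,dt=\Gamma(1+1/g)\,r^{-1/g}=O(n^{-1/g}).$$

(ii) Fix $\theta\in(0,1)$. Apply Corollary \ref{cor:sparse} with $k=\lceil1/\eps\rceil$,
$K=\lceil\theta k\rceil$ and $g=\lfloor(n-1)/(k+K)\rfloor=(1+o(1))\eps n/(1+\theta)$. Since
$\Lambda\to\infty$, this gives $1-w^*\ge e^{-(1+\theta+o(1))\Lambda}$. On the other hand, for
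large $n$,
$$2\eps^\theta\ln(1/\eps)\le\eps^{\theta/2}=e^{-\theta\eps n\Lambda/2}\le e^{-\Lambda}.$$
So (\ref{eq:rp2}) gives $1-w_{\RP}\le2e^{-(1-\theta)(1-\eps)\Lambda}$. Let $\theta\to0$.

(iii) and (iv). The upper bounds are Theorem \ref{thm:critical} and Corollary \ref{cor:dense}.
The lower bounds follow from (\ref{eq:rp2}), whose second factor tends to $1$ for every fixed
$\theta$, by letting $\theta\to0$.
\end{proof}

\begin{theorem}\label{thm:ratio}
As $n\to\infty$, both $\rho_n(\RP)$ and the infimum of $\rho_n(f)$ over all strategyproof rules
$f$ are equal to $(1+o(1))\,n/(e\ln n)$.
\end{theorem}
\begin{proof}
Take $\eps=\ln n/n$, so that $\Lambda\to1$. By Theorem \ref{thm:critical}, every strategyproof
rule $f$ has
$$\rho_n(f)\ge\frac{1-w^*(n,\eps)}{\eps}\ge(1-o(1))\frac{n}{e\ln n}.$$

For RP, consider any instance $I$ and let $\eps=1-sw^*(I)$. If $\eps<1/n$, then RP has welfare
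$1$ by Proposition \ref{prop:rp}. If $\eps\ge e\ln n/n$, the ratio on $I$ is at most
$1/\eps\le n/(e\ln n)$. In the remaining range, fix $\theta\in(0,1)$ and put
$a=(1-\theta)(1-\eps)$. We use (\ref{eq:rp2}), the identity $1/\eps=n\Lambda/\ln(1/\eps)$, and
the inequality $\Lambda e^{-a\Lambda}\le1/(ae)$:
$$\frac{1-sw(I,\RP_I)}{\eps}
\le\frac{n\Lambda e^{-a\Lambda}}{\ln(1/\eps)}+2\eps^{\theta-1}\ln(1/\eps)
\le\frac{n}{ae\ln(1/\eps)}+2n^{1-\theta}\ln n.$$
Uniformly over this range, $\ln(1/\eps)=(1+o(1))\ln n$ and $a=1-\theta-o(1)$. Letting
$\theta\to0$ finishes the proof.
\end{proof}

The efficiency guarantees of RP, NASH and CUT are all $\Theta(1/n)$ \cite{TWZ}, but these rules
differ sharply near consensus. Let $n=2k+1$. Each of $p_1,\dots,p_k$ is disapproved by its own
pair of agents, and one more project is disapproved by the last agent alone. The optimal welfare
is $1-1/(k+1)$, and RP obtains $1-O(n^{-1/2})$ by Theorem \ref{thm:sharp}(i) with $c=5/2$. NASH,
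which maximizes the product of utilities, gives the last agent only $k/n<1/2$. CUT, in which each
agent spends $1/n$ on the most popular projects she approves, gives her $1/n$.

We close with arbitrary benchmarks. Call $\gamma:\mathcal I_n\to[0,1]$ \emph{monotone} if
$\gamma(I')\ge\gamma(I)$ whenever $I'$ is a relaxation of $I$. Examples are nondecreasing
functions of $sw^*(I)$, and nonincreasing functions of the number of projects needed to give every
agent an approved one.

\begin{corollary}\label{cor:bench}
Let $\gamma$ be monotone. If some strategyproof rule $f$ satisfies $sw(I,f_I)\ge\gamma(I)$ for all
$I\in\mathcal I_n$, then for all $I\in\mathcal I_n$,
$$sw(I,\RP_I)\ge\frac{\gamma(I)}{5(2+\ln\kappa(I))}\ge\frac{\gamma(I)}{5(2+\ln n)}.$$
\end{corollary}
\begin{proof}
The welfare of $f$ is at least $\gamma(I)$ on every relaxation of $I$. By Theorem \ref{thm:relax},
$\gamma(I)\le5(2+\ln\kappa(I))\,\kappa(I)/n$. Now use Proposition \ref{prop:rp}.
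\end{proof}

\section{Conclusion}

We have determined, up to constant factors, what strategyproof budget division can promise the
worst-off agent at each level of the optimal welfare. The promise is substantial only when the
optimum is within $O(\ln n/n)$ of $1$. At this threshold we found its exact limit, and with it the
leading constant of the best dissatisfaction ratio. RP attains these bounds without knowing the
optimum. It also satisfies Group Fair Share \cite{ABM,TWZ}, so once strategyproofness is required,
this fairness axiom costs the worst-off agent at most a constant factor at any level, and
asymptotically nothing at the threshold.

Some questions remain. We do not know the right constant between $1$ and $e$ in Theorem
\ref{thm:sharp}(iv), or whether the logarithm in Corollary \ref{cor:bench} is needed. Our guarantees
are worst cases over the number $m$ of projects. The instances in Theorem \ref{thm:critical} have at
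most $n$ projects, but Theorem \ref{thm:relax} uses many more, and the joint dependence on $n$, $m$
and $\eps$ is open.

\end{document}
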